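\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{coro}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{Sharp Non-Asymptotic Analysis of Online Multiplicative\\ Stochastic Gradient Descent with Arbitrary Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Multiplicative Stochastic Gradient Descent (M-SGD) replaces a minibatch of size $m$ by a general random weighting of the data. Bhattacharya and Jiang proved that over $K=T/\gamma$ steps of size $\gamma$, its squared Wasserstein distance to a diffusion is $O(\gamma)$, provided $m\ge3^K$. We determine the worst-case distance for every $m$, every dimension $p$ and every law of the weights. We assume only Lipschitz stochastic gradients with $q>2$ moments. The upper and lower bounds match up to logarithms for all weight laws. They match up to constants for minibatch, Dirichlet and sub-Gaussian weights, and for random permutations of any fixed weight vector. For minibatching the squared distance is of order $\gamma^2+(\gamma/m)\min(1,p\gamma/m)^{1-2/q}$. For sub-Gaussian weights the sample size replaces $m$ inside the minimum. Thus weights with the same mean and covariance can have polynomially different errors. For strongly convex objectives the bounds hold uniformly in time.
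\end{abstract}
\noindent\textbf{Keywords:} Multiplicative Stochastic Gradient Descent, diffusion approximation, Wasserstein distance, Central Limit Theorem, lower bounds

\section{Introduction}
Stochastic Gradient Descent (SGD) minimizes an objective $g(x)=\E\,l(x,u)$ on $\R^p$ by following noisy estimates of its gradient~\cite{RM}. The estimate is usually an average over a minibatch. To find out which features of the minibatch noise matter, Wu et al.~\cite{Wu} introduced Multiplicative SGD (M-SGD), where the average is taken with general random weights. The online version of the algorithm, with step size $\gamma$, is
\begin{equation}\label{msgd}
x_{k+1}=x_k-\gamma\sum_{i=1}^n w_{i,k}\nabla l(x_k,u_{i,k}),\qquad k=0,1,2,\dots,
\end{equation}
with fresh data $u_{i,k}$ and fresh weights $w_{i,k}$ at each step. Minibatch SGD is the case where $m$ weights equal $1/m$ and the others vanish.

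Bhattacharya and Jiang~\cite{BJ} compared \eqref{msgd} with a diffusion on a time interval of length $T=K\gamma$. For weights with the mean and covariance of minibatching, they bounded the Wasserstein distance $W_2$ by $C\sqrt\gamma$ when $m\ge3^K$, or when the weights are non-negative and $m\ge K^2$. Their constant depends on $p$. They asked for sharper bounds, and about the dependence on $p$ and $T$. The diffusion stays within $O(\sqrt{\gamma/m})$ of the gradient flow, so a bound has to be smaller than this to carry information about the noise.

Several related results are known. Weak approximations of SGD by diffusions were developed in~\cite{LTE}. Fontaine, De Bortoli and Durmus~\cite{FDD} coupled the noise one step at a time. For minibatching with four moments and an invertible noise covariance, they obtained $W_2\le C(\gamma+\sqrt\gamma/m)\log(e/\gamma)$. For contractive recursions, Gaussian approximations of the iterates were proved in~\cite{Wang,ZX}. In our scaling, Zhang and Xie~\cite{ZX} obtain a stationary $W_2$ error $O(\gamma)$ under local smoothness. Without smoothness they replace the noise by Gaussian noise at cost $O(\gamma^{3/4})$. The constants in these rates depend on the problem, and the rates do not describe the role of the weights.

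We study the error uniformly over all losses whose gradients are Lipschitz and have $q>2$ moments. This class allows non-convex objectives and singular noise, and for $q=3$ it contains the losses of~\cite{BJ}. For each weight law we express the worst-case error through two explicit quantities. One measures the size of the individual weights, and the other measures the fluctuation of their Euclidean norm. For minibatching in fixed dimension the answer is $\gamma+(\gamma/m)^{1-1/q}$. When $q=3$, the error is therefore $O(\gamma)$ exactly when $m$ is at least of order $\sqrt K$. When $q=4$, our bound improves that of~\cite{FDD} and needs no invertibility.

The proof couples the whole noise path at once, by a Central Limit Theorem (CLT) in a Hilbert space of paths. This CLT uses the martingale coupling of Eldan, Mikulincer and Zhai~\cite{EMZ}, the exchangeable pairs of Bonis~\cite{Bonis}, and Bessel's inequality. These tools were combined by Fang, Su, Wang and Wang~\cite{FSWW}, whose work is the closest to ours in method. Our version differs in two ways. It involves the resolvent of the covariance at all scales, which lets us use the time structure of the path. It also allows truncation levels that depend on the summand, which produces a logarithmic gain needed for the exact rate.

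\section{Preliminaries}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\|Z\|_q=(\E|Z|^q)^{1/q}$. The distance $W_2(Z,Z')$ is the infimum of $\|Z-Z'\|_2$ over all couplings of the two laws. The data take values in a Euclidean space and have law $Q$. Put
\[
\xi(x,u)=\nabla g(x)-\nabla l(x,u),\qquad \sigma(x)=\big(\E\,\xi(x,u)\xi(x,u)^{\mathsf T}\big)^{1/2}.
\]
Let $0<\gamma\le1$. We compare the linear interpolation $Y_t$ of the points $Y_{k\gamma}=x_k$ with the diffusion
\begin{equation}\label{sde}
dX_t=-\nabla g(X_t)\,dt+\sqrt{\gamma/m}\;\sigma(X_t)\,dB_t .
\end{equation}
Both processes start at the same deterministic point $x_0$. We make the following assumptions.

\begin{assumption}\label{aloss}
The loss $l(\cdot,u)$ is continuously differentiable and $\E\,l(x,u)=g(x)$. For some $q\in(2,\infty)$, some $L\ge2$ and some function $h$,
\[
|\nabla l(x,u)-\nabla l(x',u)|\le h(u)|x-x'|,\qquad \|h(u)\|_q\le L,\qquad\|\nabla l(x_0,u)\|_q\le L .
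\]
\end{assumption}

\begin{remark}
By dominated convergence $\E\,\xi(x,u)=0$, and $\nabla g$ is $L$-Lipschitz. The Lipschitz property of $\sigma$, a separate hypothesis in~\cite{BJ}, also follows. The Araki--Yamagami inequality~\cite{AY} states that $\|(A^*A)^{1/2}-(B^*B)^{1/2}\|_{HS}\le\sqrt2\|A-B\|_{HS}$ for Hilbert--Schmidt operators. Applied to the maps $v\mapsto\langle v,\xi(x,\cdot)\rangle$ from $\R^p$ to $L^2(Q)$, it gives
\[
\|\sigma(x)-\sigma(x')\|_F\le\sqrt2L|x-x'|.
\]
In particular \eqref{sde} has a unique strong solution.
\end{remark}

\begin{assumption}\label{aweights}
The $u_{i,k}$ are iid with law $Q$. The vectors $(w_{1,k},\dots,w_{n,k})$ are independent of the data and are iid copies of a vector $w$ with
\[
\sum_i w_i=1,\qquad \E\sum_i w_i^2=\frac1m,\qquad m\in[1,n].
\]
\end{assumption}
These two identities follow from the mean and covariance prescribed in~\cite{BJ}. We say that $w$ has a \emph{fixed profile} if it is a random permutation of a deterministic vector. Minibatching is an example.

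The last assumption is used only in the convex regime.
\begin{assumption}\label{aconvex}
For some $\lambda>0$ and all $x,x'$, we have $\langle x-x',\nabla g(x)-\nabla g(x')\rangle\ge\lambda|x-x'|^2$.
\end{assumption}

\section{Main Results}
Throughout, $T=K\gamma$ and
\[
\theta=1-\frac2q,\qquad \omega_i=\sqrt m\,w_i,\qquad V=\sum_i\omega_i^2,\qquad a(y)=\E\sum_i\omega_i^2\,\one\{\omega_i^2\ge y\}.
\]
Thus $\E V=1$, and $a(y)$ is the fraction of the noise variance carried by the weights with $\omega_i^2\ge y$. Our bounds are stated in terms of
\begin{align}
\alpha^+&=\sup_{y>0}\ a(y)\,(1\wedge p\gamma y)^\theta,\qquad
\alpha^-=\sup_{y>0}\ a(y)\Big(1\wedge\frac{p\gamma y}{\log(e/a(y))}\Big)^\theta,\label{alpha}\\
\beta&=\E\Big[|V-1|\,\big(1\wedge\gamma|V-1|\big)\Big].\label{beta}
\end{align}
We put $\ell(t)=\log(e+1/t)$, and a product with a vanishing factor $a(y)$ or $\beta$ is read as zero. Clearly $\beta\le2$. Choosing a $y$ that attains at least half of $\alpha^+$, so that $a(y)\ge\alpha^+/2$, we also see that
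\begin{equation}\label{gap}
c\,\alpha^+/\ell(\alpha^+)\le\alpha^-\le\alpha^+\le1 .
\end{equation}
Unless stated otherwise, the positive constants $c,C$ and those implied by $\asymp$ depend only on $q,L,T$. They never depend on $p,n,m,\gamma$.

\subsection{A Quantitative Central Limit Theorem for the M-SGD Error}
We begin with a single step. Bhattacharya and Jiang showed that the scaled error is asymptotically Gaussian for two classes of weights. The following bound applies to all weights.

\begin{theorem}\label{tclt}
Let Assumptions~\ref{aloss} and~\ref{aweights} hold, and evaluate $\alpha^+$ and $\beta$ at $\gamma=1$. Then for every $x\in\R^p$,
\[
W_2^2\Big(\sqrt m\sum_{i=1}^nw_i\,\xi(x,u_i),\ N(0,\sigma^2(x))\Big)\le C_q\|\xi(x,u)\|_q^2\,\big(\alpha^++\beta\ell(\beta)\big),
\]
where $C_q$ depends only on $q$.
\end{theorem}
This theorem and the results below are proved in the Appendix.

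\subsection{Sharp Wasserstein Bounds for M-SGD}
Along a trajectory the noise is also averaged over time. This accounts for the factors $\gamma$ in \eqref{alpha} and \eqref{beta}, and it means that a single step need not be close to Gaussian.

\subsubsection{The General Regime}
Our main result is the following pair of theorems.

\begin{theorem}\label{tupper}
Let Assumptions~\ref{aloss} and~\ref{aweights} hold. Then for all $t\in[0,T]$,
\begin{equation}\label{upper}
W_2^2(Y_t,X_t)\le C\Big[\gamma^2+\frac\gamma m\big(\alpha^++\beta\ell(\beta)\big)\Big].
\end{equation}
If $w$ has a fixed profile, then
\begin{equation}\label{upperprofile}
W_2^2(Y_t,X_t)\le C\Big[\gamma^2+\frac\gamma m\,\alpha^-\Big].
\end{equation}
\end{theorem}

Fix $p,q,L,T,\gamma$ and the law of $w$. Let $\cE$ be the supremum of $W_2(Y_t,X_t)$ over $t\le T$ and over all $(l,Q,x_0)$ satisfying Assumption~\ref{aloss}.

\begin{theorem}\label{tlower}
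For every weight law satisfying Assumption~\ref{aweights},
\[
\cE^2\ge c\Big[\gamma^2+\frac\gamma m\Big(\alpha^-+\frac{\beta}{\ell(\beta)^2}\Big)\Big].
\]
This remains true if the supremum is restricted to the loss $l(x,u)=\frac12|x|^2-\langle u,x\rangle$ with finitely supported data.
\end{theorem}

By \eqref{gap}, the two theorems determine $\cE$ up to logarithmic factors for every weight law. They also give the following at once.

\begin{coro}\label{cexact}
\begin{enumerate}
\item[(a)] For every fixed profile, $\cE^2\asymp\gamma^2+\gamma\alpha^-/m$.
\item[(b)] Along any sequence of dimensions, step sizes and weight laws, $\cE=o(\sqrt{\gamma/m})$ if and only if $m\gamma\to0$, $\alpha^+\to0$ and $\beta\to0$.
\end{enumerate}
\end{coro}

Part (b) says exactly when the error is negligible on the scale of the noise. The next corollary covers the families of weights used as examples in~\cite{BJ}. Its constants also depend on $A$.

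\begin{coro}\label{cfamilies}
Let Assumption~\ref{aweights} hold.
\begin{enumerate}
\item[(a)] If the weights are non-negative and $\E\sum_iw_i^4\le A/m^3$, then
\[
\cE^2\asymp\gamma^2+\frac\gamma m\Big(1\wedge\frac{p\gamma}m\Big)^{1-2/q}.
\]
This includes minibatching, and the symmetric Dirichlet law with parameter $(m-1)/(n-m)$ for $2\le m<n$. The lower bound holds for all non-negative weights.
\item[(b)] Let $n\ge2$ and $w_i=\frac1n+\big(\frac{n-m}{mn(n-1)}\big)^{1/2}(Z_i-\bar Z)$, where the $Z_i$ are iid with variance $1$ and fourth central moment at most $A$, and $\bar Z$ is their average. Then
\[
\cE^2\asymp\gamma^2+\frac\gamma m\Big(1\wedge\frac{p\gamma}n\Big)^{1-2/q}.
\]
The lower bound holds for all weights.
\end{enumerate}
\end{coro}

So, up to constants, minibatching is the best choice among non-negative weights, and Gaussian weights are the best choice overall.

\begin{example}[Mean and covariance alone]
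Theorem~\ref{tupper} always gives $\cE^2\le C(\gamma^2+\gamma/m)$. The first two moments of $w$ cannot give more, even when $p=1$. Let $w'$ be a minibatch vector with $n\ge2m$. With probability $\gamma/2$ set $w_i=1/n+\sqrt{2/\gamma}\,(w_i'-1/n)$ for all $i$, and otherwise set all $w_i=1/n$. Then $w$ has the mean and covariance of $w'$. On the first event $V-1\ge1/(2\gamma)$, so $\beta\ge1/8$ and $\cE^2\asymp\gamma^2+\gamma/m$.
\end{example}

\begin{example}[Power-law weights]\label{epower}
Take the fixed profile $w_i\propto i^{-\nu}$ with $0\le\nu<1/2$, and let $p\gamma\le1$. With constants that also depend on $\nu$, we have $m\asymp n$, $\omega_i^2\asymp n^{-1}(i/n)^{-2\nu}$ and $a(\omega_i^2)\asymp(i/n)^{1-2\nu}$ when $\nu>0$. Put $\nu_q=q/(4q-4)$. Maximizing over $i$ in \eqref{alpha} gives
\[
\cE^2\asymp\gamma^2+\frac\gamma n\Big(\frac{p\gamma}n\Big)^\theta\times
\begin{cases}1,&\nu\le\nu_q,\\ n^{\nu/\nu_q-1}(\log en)^{-\theta},&\nu>\nu_q.\end{cases}
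\]
With three moments, the minibatch rate persists exactly up to $\nu=3/8$.
\end{example}

\begin{remark}
Theorem~\ref{tupper} cannot be deduced from a coupling in the supremum norm, such as that of~\cite{GZ}. In Example~\ref{epower} let $1/q<\nu\le\nu_q$, $p=1$ and $l(x,u)=-ux$. Let $u=\pm K^{1/q}$ with probability $1/(2K)$ each, and $u=0$ otherwise. By symmetry, each step has length at least $\gamma K^{1/q}\max_iw_i$ with probability at least $1/(2K)$. The largest of the $K$ increments of $X$ is $O(\gamma K^{1/q-1/2}\sqrt{\log 2K})$ in $L^2$. Hence, for $K$ large in terms of $n$, every coupling satisfies
\[
\big\|\max_k|x_k-X_{k\gamma}|\big\|_2\ge c\gamma^{1-1/q}n^{\nu-1}\asymp n^{\nu-1/q}\,\cE .
\]
\end{remark}

\subsubsection{The Convex Regime}
For strongly convex $g$, the bound of~\cite{BJ} on $W_2^2$ is $O(\gamma)$ plus a geometrically decaying term, on a finite horizon. We remove both the horizon and the extra term.

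\begin{theorem}\label{tconvex}
Let Assumptions~\ref{aloss}--\ref{aconvex} hold. There are $\gamma_0>0$ and $C$, depending only on $q,L,\lambda$, such that for $\gamma\le\gamma_0$ the bound \eqref{upper} holds for all $t\ge0$. For a fixed profile, so does \eqref{upperprofile}.
\end{theorem}
The loss in Theorem~\ref{tlower} is strongly convex with $\lambda=1$, so convexity does not improve the rates.

\section{Discussion}
The second moment of the weights determines the approximating diffusion, but not the accuracy of the approximation. The accuracy is governed by the tail function $a$, essentially through a weak $\ell^{4-4/q}$ norm of the weights, and by the fluctuations of $V$. The dimension enters only through the product $p\gamma$.

Our results have two limitations. First, sharpness is in the worst-case sense: the data law in Theorem~\ref{tlower} depends on $\gamma$, $p$ and the weights, and a fixed smooth problem can have a smaller error, as in~\cite{ZX}. Second, for a general random profile a logarithmic gap remains between Theorems~\ref{tupper} and~\ref{tlower}. Closing this gap, and treating reused data, are natural next questions.

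\begin{thebibliography}{99}
\bibitem{AY} H. Araki and S. Yamagami. An inequality for Hilbert--Schmidt norm. \emph{Comm. Math. Phys.} 81:89--96, 1981.
\bibitem{BJ} R. Bhattacharya and T. Jiang. Non asymptotic analysis of online multiplicative stochastic gradient descent. arXiv:2112.07110.
\bibitem{Bonis} T. Bonis. Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. \emph{Probab. Theory Related Fields} 178:827--860, 2020.
\bibitem{EMZ} R. Eldan, D. Mikulincer and A. Zhai. The CLT in high dimensions: quantitative bounds via martingale embedding. \emph{Ann. Probab.} 48:2494--2524, 2020.
\bibitem{FSWW} X. Fang, Z.-Y. Su, J. Wang and X. Wang. Sharp fourth-moment Wasserstein CLT bounds. arXiv:2610.35354.
\bibitem{FDD} X. Fontaine, V. De Bortoli and A. Durmus. Convergence rates and approximation results for SGD and its continuous-time counterpart. \emph{COLT}, 2021. arXiv:2004.04193.
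\bibitem{GZ} F. G\"otze and A. Yu. Zaitsev. Bounds for the rate of strong approximation in the multidimensional invariance principle. \emph{Theory Probab. Appl.} 53:59--80, 2009.
\bibitem{KMT} J. Koml\'os, P. Major and G. Tusn\'ady. An approximation of partial sums of independent RV's, and the sample DF. I. \emph{Z. Wahrsch. Verw. Gebiete} 32:111--131, 1975.
\bibitem{LTE} Q. Li, C. Tai and W. E. Stochastic modified equations and dynamics of stochastic gradient algorithms I: mathematical foundations. \emph{J. Mach. Learn. Res.} 20, 2019.
\bibitem{RM} H. Robbins and S. Monro. A stochastic approximation method. \emph{Ann. Math. Statist.} 22:400--407, 1951.
\bibitem{Vil} C. Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.
\bibitem{Wang} Z. Wang, Y. Wang, I. Narang, F. Wang, Y. Wang and S. T. Maguluri. Constant-stepsize stochastic approximation: finite-time convergence, Gaussian approximation, and tail bounds. arXiv:2602.13960.
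\bibitem{Wu} J. Wu, W. Hu, H. Xiong, J. Huan, V. Braverman and Z. Zhu. On the noisy gradient descent that generalizes as SGD. \emph{ICML}, 2020.
\bibitem{ZX} Y. Zhang and Q. Xie. Steady-state convergence of stochastic approximation. arXiv:2609.14922.
\end{thebibliography}

\appendix
\section{Appendix}
We use three standard facts about $W_2$. Couplings can be glued. Adding the same independent vector to both arguments does not increase $W_2$. Finally, $W_2^2$ is jointly convex under mixtures \cite[Theorem 4.8]{Vil}.

\subsection*{Gaussian Approximation of the Noise and Proof of Theorem~\ref{tclt}}
The first two lemmas hold in any finite-dimensional Euclidean space. For a positive semidefinite operator $A$, put
\[
|v|_A^2=\sup_z\big(2\langle z,v\rangle-\langle z,Az\rangle\big).
\]
On the range of $A$ this equals $\langle v,A^{-1}v\rangle$. It decreases in $A$, and
\begin{equation}\label{subadd}
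\Big|\sum_iv_i\Big|^2_{\sum_iA_i}\le\sum_i|v_i|^2_{A_i}.
\end{equation}
We abbreviate $A+rI$ to $A+r$. The first lemma is a variant of the transport inequalities in \cite{EMZ} and \cite[Proposition 3.2]{FSWW}.

\begin{lemma}\label{ltransport}
Let $S$ be centered with covariance $\Sigma$. Let $S_r=S+\sqrt r\,\zeta_1$, where $\zeta_1$ is an independent standard Gaussian vector. Then
\[
W_2^2(S,N(0,\Sigma))\le2\int_0^\infty\E\big|\E[S\mid S_r]-\Sigma(\Sigma+r)^{-1}S_r\big|^2\,\frac{dr}r .
\]
\end{lemma}
\begin{proof}
Let $\eta_t=tS+B_t$, with $B$ an independent Brownian motion, and let $M_t=\E[S\mid\eta_s,\,s\le t]$. The bridge $(\eta_s-s\eta_t/t)_{s\le t}$ is independent of $(S,\eta_t)$, so $M_t=\E[S\mid\eta_t]$. By L\'evy's characterization, $\hat B_t=\eta_t-\int_0^tM_s\,ds$ is a Brownian motion in the filtration of $\eta$. Set
\[
A_t=\Sigma(I+t\Sigma)^{-1},\qquad G_t=\int_0^tA_s\,d\hat B_s,\qquad D_t=M_t-A_t\eta_t .
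\]
Since $A_t'=-A_t^2$, we have $G_\infty\sim N(0,\Sigma)$ and $d(A_t\eta_t)=A_tD_t\,dt+dG_t$. Thus $D_t=M_t-G_t-\int_0^tA_sD_s\,ds$, where $M-G$ is a square integrable martingale. It\^o's formula gives
\[
\E|M_t-G_t|^2=\E|D_t|^2+2\int_0^t\E\langle D_s,A_sD_s\rangle\,ds .
\]
Moreover $\E|S-M_t|^2+\E|D_t|^2=\E|S-A_t\eta_t|^2=\operatorname{Tr}A_t$, which tends to $0$. As $A_s\preceq I/s$, we obtain $\E|S-G_\infty|^2\le2\int_0^\infty\E|D_s|^2\,ds/s$. Now substitute $r=1/s$, noting that $(S,\eta_s/s)$ has the law of $(S,S_r)$.
\end{proof}

\begin{lemma}\label{lclt}
Let $Z_i$ be finitely many independent centered vectors with covariances $\Sigma_i$. Let $\zeta_0\sim N(0,\Theta)$ be independent of them, and put $\Sigma=\Theta+\sum_i\Sigma_i$. Suppose that the numbers $\tau_i\ge1$ satisfy
\begin{equation}\label{tau}
\sum_ie^{2\tau_i-2}\,\Sigma_i\preceq2\Sigma .
\end{equation}
Then, with an absolute constant $C$,
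\[
W_2^2\Big(\zeta_0+\sum_iZ_i,\ N(0,\Sigma)\Big)\le C\sum_i\int_0^\infty\E\Big[|Z_i|^2_{\Theta+r}\Big(1\wedge\frac{|Z_i|^2_{\Theta+r}}{\tau_i}\Big)\Big]dr .
\]
\end{lemma}
\begin{proof}
We apply Lemma~\ref{ltransport} to $S=\zeta_0+\sum_iZ_i$. Fix $r>0$ and put $\zeta=\zeta_0+\sqrt r\zeta_1$, so that $S_r=\zeta+\sum_iZ_i$. Since $\E[\sqrt r\zeta_1\mid\zeta,(Z_i)]=r(\Theta+r)^{-1}\zeta$,
\[
\E[S\mid S_r]-\Sigma(\Sigma+r)^{-1}S_r=r(\Sigma+r)^{-1}R,\qquad
R=\sum_i\E\big[Z_i-\Sigma_i(\Theta+r)^{-1}\zeta\bigm|S_r\big].
\]
The squared distance is therefore at most $2\int_0^\infty\E|R|^2_{\Sigma+r}\,dr$.

Let $(Z_i')$ be an independent copy of $(Z_i)$, and let $\E'$ denote integration over this copy. Define
\[
D_i=Z_i'-Z_i,\quad d_i=|D_i|^2_{\Theta+r},\quad\chi_i=\one\{d_i\le\tau_i\},\quad N_i=\langle D_i,(\Theta+r)^{-1}\zeta\rangle .
\]
Let $\varphi$ be bounded and measurable. Exchanging $Z_i$ with $Z_i'$, and then shifting the Gaussian vector $\zeta$, we get
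\[
\E[Z_i\chi_i\varphi(S_r)]=\E[Z_i'\chi_i\varphi(S_r+D_i)]=\E[Z_i'\chi_ie^{N_i-d_i/2}\varphi(S_r)].
\]
We also have $Z_i=-\E'D_i$ and $\Sigma_i(\Theta+r)^{-1}\zeta=\E'[Z_i'N_i]$. Hence $R=\E[R_1+R_2\mid S_r]$, where
\[
R_1=-\sum_i\E'[D_i(1-\chi_i)],\qquad R_2=\sum_i\E'[Z_i'U_i],\qquad U_i=\chi_i(e^{N_i-d_i/2}-1)-N_i .
\]
The terms of $R_1$ are independent, and they are centered because $D_i$ is symmetric. So $\E|R_1|^2_{\Sigma+r}\le\sum_i\E[d_i(1-\chi_i)]$.

For every vector $z$, the Cauchy--Schwarz inequality and \eqref{tau} give
\[
\langle z,R_2\rangle^2\le2\langle z,\Sigma z\rangle\sum_ie^{2-2\tau_i}\E'U_i^2 .
\]
Therefore $\E|R_2|^2_{\Sigma+r}\le2\sum_ie^{2-2\tau_i}\E U_i^2$. Given $D_i$, the variable $N_i$ has law $N(0,d_i)$, so
\[
\E[U_i^2\mid D_i]=\chi_i(e^{d_i}-1-d_i)+(1-\chi_i)d_i\le\chi_ie^{\tau_i}d_i^2+(1-\chi_i)d_i .
\]
Using $e^{-\tau_i}\le1/\tau_i$, we conclude that $\E|R|^2_{\Sigma+r}\le C\sum_i\E[d_i(1\wedge d_i/\tau_i)]$. The lemma follows because $d_i\le4\max(|Z_i|^2_{\Theta+r},|Z_i'|^2_{\Theta+r})$.
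\end{proof}

We now turn to paths of $J\ge1$ steps. Let $\mathbb H=(\R^p)^J$ carry the Euclidean norm
\[
\|y\|^2=|y(J)|^2+\frac1J\sum_{k=1}^J|y(k)|^2 .
\]
Covariances and Wasserstein distances on $\mathbb H$ refer to this norm. Let $f_1,\dots,f_J$ be $\R^p$-valued functions of $u$ such that
\begin{equation}\label{envelope}
\E f_k(u)=0,\quad|f_k(u)|\le F(u),\quad|f_k(u)-f_{k'}(u)|\le F(u)\frac{|k-k'|}J,\quad\|F(u)\|_q\le1 .
\end{equation}
Let $\phi_k(u)\in\mathbb H$ be the path equal to $0$ before time $k$ and to $f_k(u)$ from time $k$ on. Write $\Gamma_k$ for its covariance and $\Gamma=\sum_k\Gamma_k$. From \eqref{envelope},
\begin{equation}\label{phi}
\|\phi_k\|^2\le2F^2,\qquad\|\phi_k-\phi_{k'}\|^2\le6F^2\,\frac{|k-k'|}J .
\end{equation}
Although $\mathbb H$ has dimension $pJ$, only $p$ appears in the numerator of the next bound.

\begin{lemma}\label{lresolvent}
For every $k$, we have $\displaystyle\E\int_0^\infty|\phi_k(u)|_{\Gamma+r}^{2+2\theta}\,dr\le C_q(p/J)^\theta$.
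\end{lemma}
\begin{proof}
For $i\ge0$ let $I_i=\{k'\in\{1,\dots,J\}:|k'-k|\le2^{-i}J\}$, so that $|I_i|\ge2^{-i}J$. Put
\[
H_i=\frac1{|I_i|}\sum_{k'\in I_i}|\phi_{k'}|^2_{\Gamma_{k'}},\qquad H=p+\sum_{i\ge0}2^{-(1-\theta)i}H_i .
\]
Since $\E|\phi_{k'}|^2_{\Gamma_{k'}}=\operatorname{rank}\Gamma_{k'}\le p$, we have $\E H\le C_qp$.

Write $\phi_k(u)$ as the average of $\phi_{k'}(u)$ over $k'\in I_i$ plus a remainder. By \eqref{subadd} and \eqref{phi},
\[
|\phi_k|^2_{\Gamma+r}\le\frac{H_i}{|I_i|}+\frac{6F^22^{-i}}r\le\frac{2^{(2-\theta)i}H}J+\frac{6F^22^{-i}}r .
\]
Also $|\phi_k|^2_{\Gamma+r}\le2F^2/r$. We may assume $F(u)>0$ and substitute $r=tF^2J/H$. For $t\le1$ we choose $i$ with $2^i\le t^{-1/(3-\theta)}<2^{i+1}$. This gives
\[
|\phi_k|^2_{\Gamma+r}\le\frac{13H}J\times\begin{cases}t^{-(2-\theta)/(3-\theta)},&t\le1,\\ t^{-1},&t>1.\end{cases}
\]
The power $1+\theta$ of the right side is integrable in $t$, because $\theta>0$ and $(1+\theta)(2-\theta)<3-\theta$. So the integral in the lemma is at most $C_qF^2(H/J)^\theta$. Since $2/q+\theta=1$, H\"older's inequality gives $\E[F^2H^\theta]\le(\E H)^\theta$.
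\end{proof}

The next lemma removes random variances. It uses the dyadic scheme familiar from~\cite{KMT}.

\begin{lemma}\label{lvariance}
Let $v_1,v_2,\dots$ be iid and non-negative with mean $s>0$. Put $\Delta_N=\E(\sqrt{v_1+\dots+v_N}-\sqrt{sN})^2$. Then, with an absolute constant $C$,
\[
\E\,W_2^2\Big(N\Big(0,\sum_{k=1}^Jv_k\Gamma_k\Big),\ N(0,s\Gamma)\Big)\le C\sum_{N\in\{1,2,4,\dots\},\ N<2J}\Delta_N .
\]
\end{lemma}
\begin{proof}
Expand the coordinates of the $f_k$ in an orthonormal basis of their span in $L^2(Q)$. This gives matrices $\sigma_k$ with $\sigma_k\sigma_k^{\mathsf T}=\E f_kf_k^{\mathsf T}$, $\|\sigma_k\|_F\le1$ and $\|\sigma_{k+1}-\sigma_k\|_F\le1/J$.

Let $I_0=\{1,\dots,J'\}$, where $J'\in[J,2J)$ is a power of two. For a dyadic block $I\subset I_0$ put $v_I=\sum_{k\in I}v_k$, and let $I_-,I_+$ be its halves. Take standard Gaussian vectors $\zeta$ and $\zeta_I$, independent of each other and of $v$. With $0/0=0$, define
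\[
P_{I_0}=\sqrt{v_{I_0}}\,\zeta,\qquad P_{I_\pm}=\frac{v_{I_\pm}}{v_I}P_I\pm\Big(\frac{v_{I_-}v_{I_+}}{v_I}\Big)^{1/2}\zeta_I .
\]
Given $v$, the vectors $P_I$ of any one level are independent with laws $N(0,v_I\,\mathrm{Id})$, by induction on the level. Define $P_I'$ from the same Gaussian vectors, with every $v_k$ replaced by $s$. The partial sums of $\sigma_kP_{\{k\}}$ and of $\sigma_kP'_{\{k\}}$ then couple the two laws in the lemma.

Let $e_I=P_I-P_I'$ and
\[
\delta_I=e_{I_+}-e_{I_-}=\frac{v_{I_+}-v_{I_-}}{v_I}P_I+\Big(2\Big(\frac{v_{I_-}v_{I_+}}{v_I}\Big)^{1/2}-\sqrt{s|I|}\Big)\zeta_I .
\]
We have $|v_{I_+}-v_{I_-}|/\sqrt{v_I}\le\sqrt2\,|\sqrt{v_{I_+}}-\sqrt{v_{I_-}}|$. Also, the function $(x,y)\mapsto xy/\sqrt{x^2+y^2}$ is $1$-Lipschitz in each variable. Hence, for any deterministic matrix $A$,
\[
\E|A\delta_I|^2\le C\|A\|_F^2\,\Delta_{|I|/2},\qquad\E|Ae_{I_0}|^2=\|A\|_F^2\,\Delta_{J'} .
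\]
By the Haar expansion, $E_k=\sum_{k'\le k}e_{\{k'\}}$ is a linear combination of $e_{I_0}$ and the $\delta_I$ with $I\ni k$, with deterministic coefficients in $[-1,1]$.

These vectors are uncorrelated. Indeed, exchange the variables attached to the two halves of $I$ and change the sign of $\zeta_I$. This preserves the joint law and changes the sign of $\delta_I$, but it leaves $e_{I_0}$ and all $\delta_{I'}$ with $I'\supsetneq I$ unchanged. Therefore $\E|AE_k|^2\le C\|A\|_F^2\sum_N\Delta_N$. It remains to apply Minkowski's inequality to
\[
\sum_{k'\le k}\sigma_{k'}e_{\{k'\}}=\sigma_kE_k-\sum_{k'<k}(\sigma_{k'+1}-\sigma_{k'})E_{k'} .\qedhere
\]
\end{proof}

To treat both parts of Theorem~\ref{tupper} together, we put $\bar\alpha=\alpha^+$ for general weights and $\bar\alpha=\alpha^-+\gamma$ for a fixed profile. In the latter case $V=1$ and $\beta=0$.

\begin{prop}\label{pwalk}
Suppose that Assumption~\ref{aweights} and \eqref{envelope} hold and that $J\gamma\le T$. Let $S=\sum_{k=1}^J\sum_{i=1}^n\omega_{i,k}\phi_k(u_{i,k})$, where $\omega_{i,k}=\sqrt m\,w_{i,k}$. Then
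\[
W_2^2(S,N(0,\Gamma))\le\frac C\gamma\big(\bar\alpha+\beta\ell(\beta)\big),
\]
where $C$ depends only on $q$ and $T$.
\end{prop}
\begin{proof}
\emph{Step 1: random groups.} Give the pairs $(i,k)$ iid labels, independent of everything else, equal to $j\ge1$ with probability $2^{-j}$. Let $S^j$ be the part of $S$ with label $j$. With an independent $G\sim N(0,\Gamma)$, set
\[
M_j=S^1+\dots+S^j+2^{-j/2}G .
\]
Then $M_0=G$ and $M_j\to S$ in $L^2$. By the triangle inequality it suffices to show that
\begin{equation}\label{goal}
W_2^2(M_j,M_{j-1})\le\frac C\gamma\,j\,2^{-j/q}\big(\bar\alpha+\beta\ell(\beta)\big).
\end{equation}

Fix $j$, put $s=2^{-j}$, and let $v_k$ be the sum of $\omega_{i,k}^2$ over those $i$ for which $(i,k)$ has label $j$. The $v_k$ are iid with mean $s$. Condition on all weights and labels. Then $S^j$ is independent of $S^1,\dots,S^{j-1}$ and has covariance $\Gamma^v=\sum_kv_k\Gamma_k$. Hence $W_2^2(M_j,M_{j-1})\le2\E\mathcal A+2\E\mathcal B$, where
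\[
\mathcal A=W_2^2\big(S^j+\sqrt sG,\ N(0,\Gamma^v+s\Gamma)\big),\qquad\mathcal B=W_2^2\big(N(0,\Gamma^v),N(0,s\Gamma)\big)
\]
are distances between conditional laws.

\emph{Step 2: truncation levels.} We ignore weights equal to zero. For general weights put $\tau_i=1$. For a fixed profile define $\tau_i$ by
\[
e^{2\tau_i-2}=\max\big\{1,\ s\,a(\omega_i^2)^{-1/2}\big\}.
\]
We claim that in both cases, for every set $\mathcal I$ of indices and every $y>0$,
\begin{align}
\sum_{i\in\mathcal I}e^{2\tau_i-2}\omega_i^2&\le2s+\sum_{i\in\mathcal I}\omega_i^2,\label{P1}\\
\E\sum_i\omega_i^2\,\one\{\omega_i^2\ge y\tau_i\}&\le8j\,\bar\alpha\,(1\wedge p\gamma y)^{-\theta},\label{P2}\\
a(y)&\le C\bar\alpha\,(1\wedge\gamma y)^{-(1-1/q)}.\label{P3}
\end{align}
For general weights these follow directly from the definition of $\alpha^+$. So consider a fixed profile, listed in decreasing order of $\omega_i^2$.

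We have $a(\omega_i^2)\ge\omega_1^2+\dots+\omega_i^2$. Thus $\sum_i\omega_i^2a(\omega_i^2)^{-1/2}\le\int_0^1t^{-1/2}dt=2$, which proves \eqref{P1}.

With $b=\log(1/a(\omega_i^2))$ we have $\tau_i=1+(b/4-j(\log2)/2)_+$. Treating $b\le4j$ and $b>4j$ separately gives $\tau_i\ge(1+b)/(8j)$. If the sum in \eqref{P2} is not empty, let $y'$ be its smallest term. The sum is at most $a(y')$, and $y'/\log(e/a(y'))\ge y/(8j)$. So \eqref{P2} follows from the definition of $\alpha^-$.

For \eqref{P3} we may assume $a(y)>\gamma$, which forces $y\le1$. Since $1-1/q=\theta+1/q$,
\[
a(y)(\gamma y)^{1-1/q}\le\alpha^-\,\gamma^{1/q}\log^\theta(e/\gamma)\le C\alpha^- .
\]

\emph{Step 3: the term $\mathcal A$.} Define $\tau_{i,k}$ from the $k$-th weight vector as in Step 2. First remove from $S^j$ the terms with $p\gamma\omega_{i,k}^2\ge\tau_{i,k}$, and remove their covariance from $\Gamma^v$. By \eqref{phi} and \eqref{P2}, this costs at most $CsJj\bar\alpha$ in mean square.

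Apply Lemma~\ref{lclt} to the remaining terms, with $\Theta=s\Gamma$. Condition \eqref{tau} holds by \eqref{P1}. For $z>0$, the identity $1\wedge yz=\int_0^1\one\{y\ge t/z\}\,dt$ and \eqref{P2} give
\[
\E\sum_i\omega_i^2\Big(1\wedge\frac{\omega_i^2z}{\tau_i}\Big)\one\{p\gamma\omega_i^2<\tau_i\}\le8j\bar\alpha\int_0^1\Big(\frac{p\gamma t}z\Big)^{-\theta}dt\le Cj\bar\alpha\Big(\frac z{p\gamma}\Big)^\theta .
\]
We use this with $z=|\phi_k(u)|^2_{s\Gamma+r}=s^{-1}|\phi_k(u)|^2_{\Gamma+r/s}$, which is allowed because the data are independent of the weights. Each pair has label $j$ with probability $s$. Hence Lemma~\ref{lresolvent} yields
\begin{equation}\label{termA}
\E\mathcal A\le CsJj\bar\alpha\Big[1+(p\gamma)^{-\theta}s^{-\theta}\Big(\frac pJ\Big)^\theta\Big]\le\frac C\gamma\,j\,s^{2/q}\,\bar\alpha .
\end{equation}

\emph{Step 4: the term $\mathcal B$.} Fix $N<2J$ and let $\psi(t)=|t|\wedge(t^2/(sN))$. Then $(\sqrt v-\sqrt{sN})^2\le\psi(v-sN)$ for $v\ge0$, and $\psi(t+t')\le4\psi(t)+4\psi(t')$. For independent centered variables $\eta_i$,
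\[
\E\psi\Big(\sum_i\eta_i\Big)\le8\sum_i\E\psi(\eta_i).
\]
To see this, split each $\eta_i$ at $|\eta_i|=sN$, center the two parts, and bound the large parts in $L^1$ and the small parts in $L^2$.

Let $\chi_{i,k}$ be the indicator that $(i,k)$ has label $j$. We have
\[
\sum_{k\le N}v_k-sN=\sum_{k\le N}\sum_i\omega_{i,k}^2(\chi_{i,k}-s)+s\sum_{k\le N}(V_k-1),\qquad V_k=\sum_i\omega_{i,k}^2 .
\]
Apply the preceding inequality to both sums, to the first one conditionally on the weights. Since $\E\psi(y(\chi_{i,k}-s))\le2s\psi(y)$, we get
\[
\Delta_N\le CsN\int_0^1a(tsN)\,dt+Cs\,\E\big[N|V-1|\wedge|V-1|^2\big].
\]
By \eqref{P3} and $\gamma N\le2T$, this gives
\[
\Delta_N\le\frac C\gamma\Big[\bar\alpha\,(s\gamma N)^{1/q}+s\min(\gamma N,\beta)\Big].
\]
Summing over the powers of two $N<2J$, Lemma~\ref{lvariance} gives $\E\mathcal B\le C\gamma^{-1}(s^{1/q}\bar\alpha+s\beta\ell(\beta))$. Together with \eqref{termA}, this proves \eqref{goal}.
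\end{proof}

\begin{proof}[Proof of Theorem~\ref{tclt}]
We may assume $\|\xi(x,u)\|_q>0$. Apply Proposition~\ref{pwalk} with $J=\gamma=T=1$ and $f_1=\xi(x,\cdot)/\|\xi(x,u)\|_q$.
\end{proof}

\subsection*{Proofs of the Upper Bounds in the General and Convex Regimes}
We treat the two regimes together. In the general regime we set $\lambda=-L$, for which the inequality in Assumption~\ref{aconvex} always holds, and we consider times in $[0,T]$. In the convex regime all times are allowed, $\gamma\le\gamma_0$ with $\gamma_0$ small, and constants depend only on $q,L,\lambda$. In both cases the map $x\mapsto x-\gamma\nabla g(x)$ is Lipschitz with constant
\[
\rho=(1-2\lambda\gamma+L^2\gamma^2)^{1/2}.
\]
Let $\varepsilon=\sqrt{\gamma/m}$, let $\bar X_t$ be the gradient flow started at $x_0$, and put $z_k=\bar X_{k\gamma}$.

\begin{lemma}\label{lapriori}
In both regimes $|\bar X_t-x_0|+|\nabla g(\bar X_t)|\le C$. Moreover, for $t\in[k\gamma,(k+1)\gamma]$,
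\[
\|x_k-z_k\|_2+\|X_t-z_k\|_2\le C(\gamma+\varepsilon),\qquad\|Y_t-x_k\|_2+\|X_t-X_{k\gamma}\|_2\le C\gamma .
\]
\end{lemma}
\begin{proof}
The time-$t$ flow map is $e^{-\lambda t}$-Lipschitz, so $|\nabla g(\bar X_t)|\le Le^{-\lambda t}$. This proves the first claim. It also gives $\|\sigma(\bar X_t)\|_F\le C$ and $|z_{k+1}-z_k+\gamma\nabla g(z_k)|\le C\gamma^2$.

Given the past, $x_{k+1}$ has mean $x_k-\gamma\nabla g(x_k)$ and covariance $\gamma^2\sigma^2(x_k)/m$. So $d_k=\E|x_k-z_k|^2$ satisfies
\begin{align*}
d_{k+1}&\le(1+|\lambda|\gamma)\rho^2d_k+C\gamma^3+C\frac{\gamma^2}m(1+d_k)\\
&\le\big(1-(2\lambda-|\lambda|)\gamma+C\gamma^2\big)d_k+C\gamma(\gamma^2+\varepsilon^2).
\end{align*}
Similarly, It\^o's formula gives
\[
\frac d{dt}\E|X_t-\bar X_t|^2\le(-2\lambda+C\varepsilon^2)\,\E|X_t-\bar X_t|^2+C\varepsilon^2 .
\]
By Gronwall's inequality, $d_k\le C(\gamma^2+\varepsilon^2)$ and $\E|X_t-\bar X_t|^2\le C\varepsilon^2$ in both regimes. This proves the second claim. It follows that $\nabla g$ and $\|\sigma\|_F$ are bounded in $L^2$ along both processes. The last claim then follows from \eqref{msgd}, \eqref{sde} and $\varepsilon\sqrt\gamma\le\gamma$.
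\end{proof}

\begin{proof}[Proof of Theorems~\ref{tupper} and~\ref{tconvex}]
Put $\mathcal R=\gamma+\varepsilon(\bar\alpha+\beta\ell(\beta))^{1/2}$. Both theorems amount to the bound $W_2(Y_t,X_t)\le C\mathcal R$. By Lemma~\ref{lapriori} it is enough to consider grid times.

The error $e_k=x_k-X_{k\gamma}$ satisfies
\[
e_{k+1}=e_k-\gamma\big(\nabla g(x_k)-\nabla g(X_{k\gamma})\big)+A_k+A_k'+A_k'',
\]
where, with all integrals taken over $[k\gamma,(k+1)\gamma]$,
\begin{align*}
A_k&=\gamma\sum_iw_{i,k}\xi(z_k,u_{i,k})-\varepsilon\sigma(z_k)(B_{(k+1)\gamma}-B_{k\gamma}),\\
A_k'&=\gamma\sum_iw_{i,k}\big(\xi(x_k,u_{i,k})-\xi(z_k,u_{i,k})\big)-\varepsilon\int\big(\sigma(X_t)-\sigma(z_k)\big)dB_t,\\
A_k''&=\int\big(\nabla g(X_t)-\nabla g(X_{k\gamma})\big)dt .
\end{align*}
Consider a window of $J$ steps $k_0,\dots,k_0+J-1$ with $J\gamma\le T$. In the convex regime we take $T=2$ here. Let $R_j$ be the sum of $A_k+A_k'+A_k''$ over the first $j$ steps of the window.

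By Lemma~\ref{lapriori}, $\|A_k''\|_2\le C\gamma^2$. Each of the two parts of $A_k'$ is a martingale difference in the filtration of its own process, with second moment at most $C\gamma\varepsilon^2(\gamma+\varepsilon)^2\le C\gamma^3$. So under any coupling, $A'$ and $A''$ contribute at most $C\gamma$ to $\|R_j\|_2$.

By Assumption~\ref{aloss} and Lemma~\ref{lapriori},
\[
|\xi(z_k,u)|\le C\big(1+h(u)+|\nabla l(x_0,u)|\big),\qquad|\xi(z_k,u)-\xi(z_{k'},u)|\le C(1+h(u))\,\gamma|k-k'| .
\]
After division by a constant, the functions $f_j=\xi(z_{k_0+j-1},\cdot)$ therefore satisfy \eqref{envelope}. Up to this constant, the partial sums of $A_k$ form the path $\gamma m^{-1/2}(S-G)$, with $S$ as in Proposition~\ref{pwalk} and $G\sim N(0,\Gamma)$. Take an optimal coupling of $S$ and $G$. By gluing, extend it to a coupling of the weights and data of the window with the Brownian increments of the window. Proposition~\ref{pwalk} then gives
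\[
\Big\|\,|R_J|+\gamma\sum_{j<J}|R_j|\,\Big\|_2\le C\mathcal R .
\]

The vectors $\tilde e_j=e_{k_0+j}-R_j$ satisfy
\[
\tilde e_{j+1}=\tilde e_j-\gamma\big(\nabla g(X_{(k_0+j)\gamma}+\tilde e_j+R_j)-\nabla g(X_{(k_0+j)\gamma})\big).
\]
Thus $|\tilde e_{j+1}|\le\rho|\tilde e_j|+L\gamma|R_j|$. Since $\rho^j\le e^{LT}$ for $j\le J$, we obtain
\begin{equation}\label{window}
\|e_{k_0+J}\|_2\le\rho^J\|e_{k_0}\|_2+C\mathcal R .
\end{equation}
For Theorem~\ref{tupper} at time $k\gamma$, take the single window with $k_0=0$ and $J=k$, and use $e_0=0$.

For Theorem~\ref{tconvex}, choose $\gamma_0\le\lambda/L^2$, so that $\rho\le e^{-\lambda\gamma/2}$. Split the first $k$ steps into windows of length $\lceil1/\gamma\rceil$, the last one possibly shorter, and couple the windows independently. For a full window $\rho^J\le e^{-\lambda/2}$. Iterating \eqref{window} gives $\|e_k\|_2\le C\mathcal R$.
\end{proof}

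\subsection*{Proofs of the Lower Bound and of Corollary~\ref{cfamilies}}
\begin{lemma}\label{llower}
For each $\kappa\in(0,1]$ there is $c_\kappa>0$ with the following property. Let $S=\sum_i\epsilon_iZ_i$, where the $\epsilon_i$ are independent uniform signs, independent of the random vector $Z$. Let $G$ be a centered Gaussian variable with variance at most $s^2$. Suppose that for some $y>0$ and $b\in(0,1]$,
\[
\E\big[|Z|^2\one\{|Z|^2\ge\kappa y\}\big]\ge\kappa s^2b,\qquad s^2\log(e/b)\le c_\kappa y .
\]
Then $W_2^2(S,G)\ge\kappa s^2b/16$.
\end{lemma}
\begin{proof}
Let $r=\sqrt{\kappa y}/2$ and $\psi(t)=(|t|-r)_+$. Since $\psi$ is $1$-Lipschitz, $W_2(S,G)\ge\|\psi(S)\|_2-\|\psi(G)\|_2$. Given $Z$, the $L^2$ norm of $S$ is $|Z|$, so that of $\psi(S)$ is at least $(|Z|-r)_+$. Hence $\E\psi(S)^2\ge\kappa s^2b/4$. On the other hand,
\[
\E\psi(G)^2\le s^2e^{-r^2/(2s^2)}\le s^2(b/e)^{\kappa/(8c_\kappa)}\le\kappa s^2b/16
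\]
if we take $c_\kappa=\kappa/(8\log(16/\kappa))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tlower}]
Let $\mathsf e_1,\dots,\mathsf e_p$ be the standard basis. Take $l(x,u)=\frac12|x|^2-\langle u,x\rangle$ and $x_0=\mathsf e_1$, with $u$ symmetric and $\|u\|_q=1$. Then Assumption~\ref{aloss} holds. We have $\E x_k=(1-\gamma)^k\mathsf e_1$ and
\[
x_k-\E x_k=\frac\gamma{\sqrt m}\sum_{j<k}(1-\gamma)^{k-1-j}\sum_i\omega_{i,j}u_{i,j}.
\]
The vector $X_{k\gamma}$ is Gaussian with mean $e^{-k\gamma}\mathsf e_1$ and covariance at most $(\gamma^2k/m)\,\E uu^{\mathsf T}$. Recall that $W_2^2$ is the squared distance between the means plus the $W_2^2$ distance between the centered laws. The latter is at least the sum of its values over the coordinates.

\emph{The term $\gamma^2$.} Since $1-\gamma\le e^{-\gamma-\gamma^2/2}$, the means at time $T$ differ by at least $e^{-T}(1-e^{-T\gamma/2})$. So $\cE^2\ge c\gamma^2$. This proves the theorem when $\gamma>1/2$. From now on $\gamma\le1/2$, so that $(1-\gamma)^{2K}\ge\kappa:=16^{-T}$.

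\emph{The term $\alpha^-$.} Fix $y$ with $a(y)>0$ and put
\[
\delta=1\wedge\frac{c_\kappa\,p\,y}{K\log(e/a(y))}.
\]
Let $u$ take each of the $2p$ values $\pm\delta^{-1/q}\mathsf e_d$ with probability $\delta/(2p)$, and let $u=0$ otherwise. Each coordinate of $x_K-\E x_K$ has the law of $\gamma m^{-1/2}\delta^{-1/q}S$, where $S$ is as in Lemma~\ref{llower} with $Z_{i,j}=(1-\gamma)^{K-1-j}\omega_{i,j}\chi_{i,j}$. Here the $\chi_{i,j}$ are Bernoulli variables with mean $\delta/p$, independent of the weights. Pointwise,
\[
|Z|^2\one\{|Z|^2\ge\kappa y\}\ge\kappa\sum_{i,j}\omega_{i,j}^2\chi_{i,j}\one\{\omega_{i,j}^2\ge y\}.
\]
So the lemma applies with $s^2=K\delta/p$ and $b=a(y)$. Summing over the $p$ coordinates gives
\[
\cE^2\ge c\,\frac{\gamma^2}m\,\delta^{-2/q}K\delta\,a(y)\ge c\,\frac\gamma m\,\delta^\theta a(y).
\]
Taking the supremum over $y$, we get $\cE^2\ge c\gamma\alpha^-/m$.

\emph{The term $\beta$.} We may assume $\beta\ge2\gamma$, since otherwise $\gamma\beta/m\le2\gamma^2$. Let $u=\pm\mathsf e_1$ with equal probability, and put $b(y)=\E[V\one\{V\ge y\}]$. For $y$ with $b(y)>0$ let
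\[
k=K\wedge\big\lfloor c_\kappa y/\log(e/b(y))\big\rfloor .
\]
If $k\ge1$, take $Z_{i,j}=(1-\gamma)^{k-1-j}\omega_{i,j}$ for $j<k$. Then $|Z|^2\one\{|Z|^2\ge\kappa y\}\ge\kappa\sum_{j<k}V_j\one\{V_j\ge y\}$. Lemma~\ref{llower} with $s^2=k$ gives $\cE^2\ge c\gamma^2kb(y)/m$. Adding the bound $\cE^2\ge c\gamma^2$, we obtain, also when $k=0$,
\begin{equation}\label{lowerb}
\cE^2\ge c\,\frac{\gamma^2}m(k+1)b(y)\ge c\,\frac\gamma m\,b(y)\Big(1\wedge\frac{\gamma y}{\log(e/b(y))}\Big).
\end{equation}
Now $\beta\le\gamma+\E[V(1\wedge\gamma V)]=\gamma+\int_0^1b(t/\gamma)\,dt$. Since $b\le1$, it follows that $\int_{\beta/4}^1b(t/\gamma)\,dt\ge\beta/4$. So some $t\in[\beta/4,1]$ satisfies $t\,b(t/\gamma)\ge\beta/(4\log(4/\beta))$. For $y=t/\gamma$ we then have $\log(e/b(y))\le C\ell(\beta)$, and \eqref{lowerb} gives $\cE^2\ge c\gamma\beta/(m\ell(\beta)^2)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cfamilies}]
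\emph{Lower bounds.} For all weights $1-a(y)\le ny$, so $a(1/(2n))\ge1/2$. For non-negative weights $1-a(y)\le\sqrt y\,\E\sum_i\omega_i=\sqrt{my}$, so $a(1/(4m))\ge1/2$. Both lower bounds now follow from Theorem~\ref{tlower}.

\emph{Upper bounds.} Markov's and Jensen's inequalities give
\[
\alpha^+\le\E\sum_i\omega_i^2(1\wedge p\gamma\omega_i^2)^\theta\le\Big(1\wedge p\gamma\,\E\sum_i\omega_i^4\Big)^\theta,
\]
and clearly $\beta\le\gamma\operatorname{Var}V$.

In case (a), $\E\sum_i\omega_i^4\le A/m$. Two uses of the Cauchy--Schwarz inequality give $\E V^2\le m^2\E\sum_iw_i^3\le\sqrt A$. So the $\beta$ term in \eqref{upper} is at most $C\gamma^2\log(e/\gamma)/m$. This is at most $C\gamma^2$ if $m\ge\log(e/\gamma)$, and at most $C(\gamma/m)^{1+\theta}$ otherwise. Minibatching has $A=1$. For the Dirichlet law with parameter $d=(m-1)/(n-m)$ we have $nd\ge m/2$, and so
\[
\E\sum_iw_i^4=\prod_{j=1}^3\frac{d+j}{nd+j}\le\prod_{j=1}^3\frac{1+2j}m=\frac{105}{m^3}.
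\]

In case (b), $\|\omega_i\|_4\le C/\sqrt n$, so $\E\sum_i\omega_i^4\le C/n$. Also $V=m/n+(1-m/n)\hat s^2$, where $\hat s^2$ is the unbiased sample variance of the $Z_i$. Hence $\operatorname{Var}V\le C/n$ and $\beta\ell(\beta)\le C(\gamma/n)^\theta$. Theorem~\ref{tupper} completes the proof.
\end{proof}

\end{document}
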